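# Twice-Universal Simulation of Markov Sources with a Uniform Error Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—The twice-universal simulator of Martín, Merhav, Seroussi, and Weinberger is accurate for each fixed Markov source, but its error does not vanish uniformly, even over first-order sources. For sequences of length $n$, any $K=o(\log n)$, and $n^{-1/3}\le\delta\le1$, we construct a simulator whose variational error is at most $\delta$ for *every* source of order at most $K$. For a fixed source of exact order $k<K$ with positive transition probabilities, it still reproduces the law exactly outside a set of exponentially small probability. Its mutual information is then at most
$$\frac{m_k}{2}\log n+\frac d2\log\frac{d^{1/4}}{\delta}+O(d),$$
where $m_k$ is the number of parameters of order $k$ and $d=m_K-m_k$. For simulators with these two fidelity properties, a converse matches both terms as $\delta\to0$. In particular, for positive sources over an alphabet $A$, uniformity up to a growing order $K$ is free to first order if and only if $K|A|^K=o(\log n)$.

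## I. INTRODUCTION

Simulation of a random process is a classical problem when the law of the process is known [1], [2]. In the universal version of Merhav and Weinberger [3], the source $P$ is an unknown member of a family. The simulator turns a training sequence $X^n$ from $P$, together with random bits, into an output $Y^n$. We take the two lengths to be equal and the supply of random bits to be unlimited. There are two requirements:

C1. The output has the same law as the training sequence.

C2. The mutual information $I(X^n;Y^n)$ is minimal.

For the family $\mathcal P_k$ of Markov sources of order $k$ over $A$, the solution is a uniform draw from the type class of $X^n$. For positive sources it costs about $\frac{m_k}2\log n$, where $m_k=|A|^k(|A|-1)$.

Martín, Merhav, Seroussi, and Weinberger [4] removed the knowledge of $k$. Their plug-in scheme estimates the order, and draws among the sequences that have the same estimate and the same type of that order. By their Theorem 1, Condition C1 fails only on a set whose mass is at most the underestimation probability, and the known-order mutual information is essentially attained.

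That guarantee concerns a fixed source as $n$ grows. At no sample size does it certify a small error, even if a bound on the order is available: we show that the worst-case error of the scheme over $\mathcal P_1$ stays bounded away from zero. Such behavior is familiar in estimation after model selection [5], where consistent selection and minimax-rate optimality are incompatible [6]. We ask whether a simulator can also satisfy:

C3. For every $P\in\mathcal P_K$, the output law is within $\delta$ of the source law in total variation.

Here $K$ may grow and $\delta$ may vanish with $n$. No positivity or mixing is assumed in C3.

For $K=o(\log n)$ and $\delta\ge n^{-1/3}$, Theorem 1 below achieves C3 while keeping the relaxed Condition C1 of [4]. At a positive source of order $k<K$, the additional mutual information is at most
$$\frac d2\log\frac{d^{1/4}}\delta+O(d),\qquad d=m_K-m_k .$$
Theorem 2 shows that, as $\delta\to0$, this price is necessary for simulators that remain very accurate on nearby sources of order $k$.

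Letting $K\to\infty$ and $\delta\to0$ slowly gives a single scheme whose error vanishes uniformly on each $\mathcal P_k$. At positive sources it keeps the deviation exponent and the leading information term of [4]. The bounded excess information of [4] is given up, and we prove that it must be.

The scheme does not select an order. It proceeds as follows:

a. Compute the type of order $K$.

b. For each $j<K$, rotate the part of this type that order $j$ leaves undetermined through a small random angle. The angle shrinks as the evidence against order $j$ grows.

c. Draw uniformly from the resulting type class.

Other relaxations of C1 have been studied. Per-symbol fidelity criteria are treated in [7]. Hayashi and Tan [8] minimize the memory needed to regenerate a sample approximately, which is a different cost from mutual information at a fixed source. In method, the closest work is that on sample amplification [9]. It also acts on approximately Gaussian sufficient statistics and obtains lower bounds by comparing Bayes risks. The quantity $d^{1/4}$ is the detection radius for a Gaussian mean [10], and it also limits the size of honest confidence balls [11]. Our converse borrows from this literature the use of a prior at that radius.

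Section II collects the tools. Section III presents and analyzes the scheme, and Section IV proves the converse.

## II. PRELIMINARIES

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $2\le|A|<\infty$. Every sequence is preceded by a run of a fixed symbol $0\in A$.

A source $P\in\mathcal P_k$ has transition probabilities $\theta(a|u)$, $u\in A^k$. For a longer conditioning string, only the last $k$ symbols matter. The source is *positive* if all $\theta(a|u)>0$, and $\pi$ then denotes its stationary law. It has *exact order* $k$ if it belongs to no smaller class. A simulator is a channel $W(y^n|x^n)$ with output law $Q$, and
$$\operatorname{err}(P)=\tfrac12\sum_{y^n}|Q(y^n)-P(y^n)|.$$

Throughout, $1\le K=o(\log n)$, so $C^K=n^{o(1)}$ for every constant $C$. Statements are made for all sufficiently large $n$. Constants $C,c>0$ may depend on $A$ and, in statements about a fixed source, on that source. They never depend on $n,K,\delta$, or $W$. We put $R=n^{0.01}$ and $\varepsilon=n^{-0.4}$.

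Let $t(v)$ count the positions $1\le i\le n$ at which the string $v$ ends, and let $t(v\cdot)=\sum_a t(va)$. The *type* $T_k(x^n)$ lists the counts of strings of length $k+1$. Counts of shorter strings follow by summing over left extensions. The empirical conditional entropy of order $k$ is $\hat H_k$. If $e$ consists of the last $K$ symbols of $x^n$, then for $|v|\le K$,
$$t(v\cdot)=t(v)+1\{v=0^{|v|}\}-1\{v\text{ is a suffix of }e\}.\tag{1}$$
In particular, $T_K$ determines $e$.

Conversely, every positive integer vector indexed by $A^{K+1}$ that sums to $n$ and satisfies (1) is a type. By Whittle's formula [12], its class $\mathcal T(t)$ has size
$$|\mathcal T(t)|=\Bigg(\sum_{\text{trees}}\ \prod_{s\ne e}\frac{t(sa_s)}{t(s\cdot)}\Bigg)\prod_{s\in A^K}\frac{t(s\cdot)!}{\prod_a t(sa)!}.\tag{2}$$
The sum runs over spanning trees of the de Bruijn graph directed toward $e$, and $sa_s$ is the tree edge leaving $s$. For every type, the last product is an upper bound on $|\mathcal T(t)|$.

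Given $T_{i-1}$ and $e$, equation (1) fixes consistent margins for each table $(t(asb))_{a,b}$, $s\in A^{i-1}$. The entries with $a,b\ne0$ are free and determine the others by integer subtraction. There are $m_i-m_{i-1}$ such *free counts*.

**Lemma 1:** Fix a positive $P\in\mathcal P_k$ and $b>0$. For $|v|\le K+1$ we have $\pi(v)\ge n^{-o(1)}$ and $|Et(v)-n\pi(v)|\le CK$. With probability at least $1-\exp(-n^{2b-o(1)})$, all these strings satisfy
$$|t(v)-n\pi(v)|\le n^{1/2+b}.$$
Moreover, $H(T_k(X^n))\le\frac{m_k}2\log n+C$.

*Proof.* Positivity gives $\pi(v)\ge c^{|v|}$ and geometric forgetting of the initial state. Hence the bias of $t(v)$ and the increments of its Doob martingale are at most $C(|v|+1)$. Azuma's inequality and a union bound give the concentration. Finally, $T_k$ is determined by the last $k$ symbols and by $m_k$ integer counts, each of variance $O(n)$. ∎

For $j<K$, a *$j$-cell* is the set of order-$K$ types with given $T_j$ and $e$. The real solutions of its linear constraints form an affine space of dimension $d=m_K-m_j$. In the coordinates given by the free counts, the integer solutions form $\mathbb Z^d$.

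Suppose all entries of $T_j$ are positive, and let $\hat\theta$ be its empirical transition probabilities. Put $t^*(v)=t(v)$ for $|v|=j+1$, and extend by $t^*(va)=t^*(v)\hat\theta(a|v)$. On the affine space define
$$D(sa)=t(sa)-\hat\theta(a|s)\,t(s\cdot),\qquad q(t)=\sum_{s\in A^K,\,a}\frac{D(sa)^2}{t^*(sa)}.$$
Such a cell is *active* if all $t^*(sa)\ge n^{0.99}$ and $\min q\le R^2$. Write $\gamma_h$ for the Gaussian law $N(h,I_d)$.

**Lemma 2:** The following hold uniformly over $j$ and over active $j$-cells.

(a) There is an affine bijection $t\mapsto z_t$ onto $\mathbb R^d$ with $q(t)=\min q+\|z_t\|^2$. The space $\mathbb R^d$ is partitioned into congruent tiles $F_t\ni z_t$, one for each integer solution, of diameter at most $n^{-0.49}$.

(b) Every integer solution with $\|z_t\|\le10R$ is a type, and it satisfies $n(\hat H_j-\hat H_K)=q(t)/2+o(1)$.

(c) There is a weight $w(t)$ on the cell, proportional to $|\mathcal T(t)|$, such that $(1-\varepsilon)w(t)\le\gamma_0(F_t)\le w(t)$ whenever $\|z_t\|\le10R$.

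*Proof.* We have $|D(sa)|\le\sqrt{nq}$. For $j<|v|\le K$, sum $D(sa)$ over the strings $s$ ending in $v$ and use (1). This gives
$$|t(va)-t^*(va)|\le|t(v)-t^*(v)|+1+|A|^K\sqrt{nq},$$
and hence
$$|t(sa)-t^*(sa)|\le K\big(1+|A|^K\sqrt{nq}\big).\tag{3}$$
Thus the quadratic $q$ has bounded sublevel sets. Its Hessian is therefore positive definite, which yields $z_t$.

Take the tiles to be the images of unit cubes in the free counts. Changing each free count by at most one changes every count by at most $C^K$. The squared diameter of a tile is thus at most $n^{-0.99+o(1)}$, which proves (a).

If $\|z_t\|\le10R$, then $q\le101R^2$, and (3) gives $t(sa)=t^*(sa)(1+O(n^{-0.47}))$. So $t$ is positive and is a type. Since $\sum_aD(sa)=0$, Taylor expansion gives
$$n(\hat H_j-\hat H_K)=\sum_{s,a}t(sa)\log\frac{t(sa)}{\hat\theta(a|s)t(s\cdot)}=\frac{q(t)}2+O(n^{-0.45}).$$
This proves (b).

Apply Stirling's formula in (2). The square-root factors, and each term of the sum over trees, are products of $n^{o(1)}$ factors that vary by $1+O(n^{-0.47})$ in this range. The remaining factor is $e^{n\hat H_K}$. Hence $|\mathcal T(t)|$ is a constant of the cell times $e^{-\|z_t\|^2/2}(1+O(n^{-0.45}))$. By (a), so is $\gamma_0(F_t)$, and (c) follows. ∎

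We next define a random move in $\mathbb R^d$, with parameter $0<\eta\le1$. Given $Z$, draw an independent standard normal $\zeta$, and let $r=\|(Z,\zeta)\|$. On the sphere of radius $r$, draw $(Z',\zeta')$ uniformly from the cap centered at $(Z,\zeta)$ whose angular radius $\omega$ is given by
$$\omega^2=\frac{c_0\,\eta\,d^{1/4}}{\sqrt d+|r^2-d-1|}.$$
The output is $Z'$. The *truncated* move instead leaves $Z$ unchanged when $r>R/2$.

**Lemma 3:** For a sufficiently small absolute constant $c_0\le1$:

(a) Under either move, if $Z\sim\gamma_0$, then $(Z,Z')$ and $(Z',Z)$ have the same law.

(b) Under either move and for every $h$, if $Z\sim\gamma_h$, then the law of $Z'$ is within $\eta$ of $\gamma_h$ in total variation.

(c) Under the untruncated move with $Z\sim\gamma_0$,
$$I(Z;Z')\le\frac d2\log\frac{d^{1/4}}\eta+Cd .$$

*Proof.* The move preserves $r$ and is symmetric on each sphere, which proves (a).

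For (b), let $M_sf$ be the mean of $f$ over the points at angular distance $s$ on the unit sphere $S^d$. Let $\Delta$ be the spherical Laplacian. The divergence theorem gives
$$\sin^{d-1}\!s\ \,\partial_sM_sf=\int_0^s\sin^{d-1}\!x\ \,M_x\Delta f\,dx .$$
Each $M_x$ contracts $L^1$, and $\int_0^s\sin^{d-1}x\,dx\le\sin^ds/(d\cos s)$ for $s\le1$. Since $\tan s\le2s$ in that range,
$$\|M_sf-f\|_1\le\frac{s^2}d\|\Delta f\|_1,\qquad s\le1.\tag{4}$$

By symmetry of the move, the output density relative to the standard Gaussian on $\mathbb R^{d+1}$ is the cap average of the input density
$$L_h(z)=e^{\langle h,z\rangle-\|h\|^2/2}.$$
A cap average is a mixture of the $M_s$ with $s\le\omega$, so (4) applies on each sphere.

Let $\tau=\|h\|$. Write the coordinate of $(Z,\zeta)$ along $h$ as $\tau+G$, and let $S$ be the sum of squares of the other coordinates. Then $G\sim N(0,1)$ and $S\sim\chi^2_d$ are independent. The identity $\Delta f(u_1)=(1-u_1^2)f''-du_1f'$ gives, on each sphere,
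$$\Delta L_h/L_h=\tau^2(S-d)-d\tau G.$$
By (4) and Cauchy–Schwarz, the $L^1$ error is at most
$$(E\omega^4)^{1/2}\,(2\tau^4/d+\tau^2)^{1/2}.\tag{5}$$

Put $u=\tau^2/\sqrt d$. The second factor in (5) is at most $2d^{1/4}(1+u)$. The variable $r^2-d-1$ has mean $\tau^2$ and fourth central moment at most $C(d+\tau^2)^2$. For $u\ge1$ it therefore falls below $\tau^2/2$ with probability at most $C/u^2$. It follows that, for all $u$,
$$(E\omega^4)^{1/2}\le\frac{Cc_0\,\eta\,d^{-1/4}}{1+u}.$$
This proves (b) for small $c_0$.

For (c), the inequality $\sin(\lambda x)\ge\lambda\sin x$, valid for $\lambda\in[0,1]$ and $x\in[0,\pi]$, shows that the cap has area at least $r^d|S^d|(\omega/\pi)^d$. Projection onto $Z'$ is at most two-to-one, with area factor $r/|\zeta'|$. Hence the conditional differential entropy satisfies
$$\mathsf h(Z'|Z,\zeta)\ge E\log\frac{r^d|S^d|(\omega/\pi)^d|\zeta'|}{2r}\ge d\,E\log\omega-Cd .$$
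Here we used $E\log r=\frac12\log d+O(1)$, $\log|S^d|=-\frac d2\log d+O(d)$, and $\zeta'\sim N(0,1)$. Finally, $\mathsf h(Z')=O(d)$, and Jensen's inequality gives $E\log\omega^{-2}\le\log(Cd^{1/4}/\eta)$. ∎

## III. THE SIMULATION SCHEME

The *core* of an active cell is its set of types with $\|z_t\|\le R$. *Stage $j$* is the following channel on order-$K$ types. In an active $j$-cell, apply the truncated move with $\eta_j=2^{-j-3}\delta$ to $Z\sim\gamma_0$, and put
$$J(t,t')=\Pr(Z\in F_t,\ Z'\in F_{t'}).$$
A type $t$ moves to $t'\ne t$ with probability $J(t,t')/w(t)$, and otherwise stays. Types in inactive cells stay.

Because of the truncation, $J(t,t')=0$ for $t\ne t'$ unless both lie in the core. By Lemma 2(c), the probabilities of moving sum to at most one. By Lemma 3(a), the stage preserves the weights $w$ exactly.

The simulator passes $T_K(x^n)$ through stages $K-1,\dots,0$, in this order. It then draws $y^n$ uniformly from the class of the resulting type. It depends only on $n$, $K$, and $\delta$, so it is twice-universal when $K\to\infty$.

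For $P\in\mathcal P_k$, $k\ge1$, define
$$E_k(P)=\min_\nu\sum_{u\in A^k,\,a}\nu(ua)\log\frac{\nu(a|u)}{\theta(a|u)},$$
where $\nu$ ranges over stationary Markov laws of order at most $k-1$.

**Theorem 1 (Direct):** Let $K=o(\log n)$ and $n^{-1/3}\le\delta\le1$.

(a) If $P\in\mathcal P_0$, then $Q=P$. For fixed $P\in\mathcal P_k$ with $1\le k\le K$,
$$Q\big(Q(y^n)\ne P(y^n)\big)\le P\big(n(\hat H_{k-1}-\hat H_k)\le2R^2\big).$$
If $P$ is positive and of exact order $k$, the right side is at most $e^{-nE_k(P)+o(n)}$, and $E_k(P)>0$.

(b) For fixed positive $P\in\mathcal P_k$ with $k<K$, and $d=m_K-m_k$,
$$I(X^n;Y^n)\le\frac{m_k}2\log n+\frac d2\log\frac{d^{1/4}}\delta+Cd .$$

(c) For all $n$ beyond a threshold that does not depend on the source,
$$\sup_{P\in\mathcal P_K}\operatorname{err}(P)\le\delta .$$

No consistent order estimator has an underestimation exponent larger than $E_k(P)$ [13]. Part (a) is thus exponentially as strong as the bound in [4]. Part (b) has the known-order leading term whenever $|A|^K(K+\log\frac1\delta)=o(\log n)$. Part (c) has no counterpart in [4].

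*Proof of Theorem 1.* For Part (a), note that $P$ is constant on the sequences of any $j$-cell with $j\ge k$. These stages therefore preserve the law of the type. The later stages move mass only within cores of $j$-cells with $j<k$. On such a core, Lemma 2(b) gives
$$n(\hat H_{k-1}-\hat H_k)\le n(\hat H_j-\hat H_K)\le2R^2 .$$
Outside these cores $Q=P$. As in [4], the set $\{Q\ne P\}$ has the same mass under both laws, and the first bound follows.

An order-$k$ type has probability at most $e^{-nD}$, where $D$ is its empirical conditional divergence from $\theta$. There are polynomially many types. Every limit of normalized types with $\hat H_{k-1}-\hat H_k\to0$ is the marginal of a stationary law of order at most $k-1$. Compactness gives the exponent. For positive $P$, the divergence vanishes only at $\nu=\pi$, which is excluded when the exact order is $k$.

For Part (b), let $T$ and $T'$ be the input and output of stage $k$. Then $T$ has the law of $T_K(X^n)$, and $I(X^n;Y^n)\le I(T;T')$.

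Apply Lemma 1 with $b=0.005$. With probability at least $1-1/n$, we have $\hat\theta-\theta=O(n^{-0.495})$, $t^*(sa)\ge n^{1-o(1)}$, and $D(sa)=O(n^{0.505})$. Then $q(T)\le n^{0.01+o(1)}\le R^2$, so $T$ lies in the core of an active cell.

Let $B$ record the cell of $T$ and whether $T$ lies in a core. By Lemma 1,
$$I(T;T')\le H(B)+I(T;T'|B)\le\frac{m_k}2\log n+CK+I(T;T'|B).$$
The logarithm of the number of types is $n^{o(1)}$. Thus the event that $T$ is in no core contributes $o(1)$ to the last term.

Given that $T$ lies in a particular core, its law is proportional to $w$. By Lemma 2(c), the law of $(T,T')$ is then within $O(\varepsilon)$ of the law of the tile indices of $(Z,Z')$. Here all tiles outside the core are merged into one symbol. Since $\Pr(r>R/2)\le\varepsilon$, this remains true for the untruncated move. By continuity of entropy, the two mutual informations differ by at most $\varepsilon n^{o(1)}=o(1)$. Data processing, Lemma 3(c), and $K\le Cd$ complete Part (b).

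For Part (c), it suffices by continuity to treat positive $P\in\mathcal P_K$, with bounds that do not depend on $P$. The function $\log P(x^n)$ is linear in the type. The conditional law of the type on an active $j$-cell is therefore
$$p(t)=w(t)L_h(z_t)/\Sigma$$
for some $h\in\mathbb R^d$, where $d=m_K-m_j$ and $\Sigma$ is a normalizer. We bound the change that stage $j$ makes to $p$.

Suppose first that $\|h\|\le8R$. Then $L_h$ varies by a factor $1+O(\varepsilon)$ on each tile. The tiles with $\|z_t\|\le10R$ cover the ball of radius $R$ about $h$, so $\Sigma\ge1/2$. By symmetry of $J$, the mass at $t'$ changes by
$$\Sigma^{-1}\sum_tJ(t,t')\big(L_h(z_t)-L_h(z_{t'})\big).$$
Replace this sum by $E\big[(L_h(Z)-L_h(Z'))1\{Z'\in F_{t'}\}\big]$. The total error over all $t'$ is $O(\varepsilon)$, because $EL_h(Z)=EL_h(Z')=1$. By Lemma 3(b), the absolute values of these expectations sum to at most $2\eta_j$. The variational change is thus at most $2\eta_j+O(\varepsilon)$.

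Suppose now that $\|h\|>8R$. The ball of radius $R/2$ about $4Rh/\|h\|$ has $\gamma_0$-mass at least $\frac12e^{-8R^2}$. Tiles meeting it satisfy $\langle h,z_t\rangle\ge3R\|h\|$. The core has total weight at most $2$, and on it $\langle h,z_t\rangle\le R\|h\|$. Hence
$$p(\text{core})\le4e^{8R^2-2R\|h\|}\le4e^{-8R^2}.$$
Only this mass can move.

Averaging over cells, stage $j$ changes the law of $T_K(X^n)$ by at most $2\eta_j+O(\varepsilon)$. Channels contract total variation, so the errors of the stages add. Their sum is at most $\delta/2+O(K\varepsilon)\le\delta$. The final draw adds no error, since $P$ is uniform on each type class. ∎

## IV. THE PRICE OF UNIFORMITY

Competing simulators are required to keep only a weak form of Condition C1. Call a simulator *locally accurate* at $P\in\mathcal P_k$ if $\operatorname{err}(P')\le n^{-2}$ for every $P'\in\mathcal P_k$ whose transition probabilities are within $1/n$ of those of $P$.

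When $P$ is positive, the ratios $P'(x^n)/P(x^n)$ are bounded. By Theorem 1(a) and its proof, our scheme is therefore locally accurate at every positive source of exact order $k\le K$.

**Theorem 2 (Converse):** Fix a positive $P\in\mathcal P_k$. Let $k<K=o(\log n)$, $n^{-1/3}\le\delta\le1$, and $d=m_K-m_k$. Every simulator that satisfies C3 and is locally accurate at $P$ has, under $P$,
$$I(X^n;Y^n)\ge\frac{m_k}2\log n+\frac d2\log\frac{d^{1/4}}\delta-Cd\,(1+K\sqrt\delta).$$

There is no exceptional set of positive sources, and the competitor may be designed with knowledge of $P$.

**Corollary 1:**

(a) In the setting of Theorem 2, let $P$ have exact order $k$ and let $\delta\to0$. The least attainable mutual information is
$$\frac{m_k}2\log n+(1+o(1))\,\frac d2\log\frac{d^{1/4}}\delta .$$
If $\delta\le K^{-2}$, the upper and lower bounds differ by $O(d)$.

(b) Let $K\to\infty$ at any rate. Consider simulators whose error vanishes uniformly on $\mathcal P_K$ and that, at every positive source of each exact order $k$, are locally accurate with $I(X^n;Y^n)\le(1+o(1))\frac{m_k}2\log n$. Such simulators exist if and only if $K|A|^K=o(\log n)$.

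(c) Suppose a simulator is exact on $\mathcal P_0$ and has $I(X^n;Y^n)\le\frac{m_0}2\log n+O(1)$ at one positive memoryless source. Then $\liminf_n\sup_{P\in\mathcal P_1}\operatorname{err}(P)>0$. This applies to the plug-in scheme of [4].

*Proof.* Part (a) combines the two theorems, since $K\le C(1+\log d)$.

For sufficiency in (b), take $\delta=1/K$. For necessity, replace $K$ by $\min\{K,\lceil2\log_{|A|}\log n\rceil\}$. If the condition on $K$ failed, it still fails. Theorem 2 with $k=0$ then gives an excess of at least $(\frac18-o(1))d\log d$, which is not $o(\log n)$.

For (c), use Theorem 2 with $k=0$ and $K=1$. In both uses of the converse, $\delta$ is the larger of $n^{-1/3}$ and the worst-case error. ∎

*Proof of Theorem 2.* Write $X,Y$ for $X^n,Y^n$, and $m=m_K$, so that $m/2\le d\le m$. For each $u\in A^k$, choose an orthonormal basis $\varphi_i(\cdot|u)$, $1\le i<|A|$, of the zero-mean functions in $L^2(\theta(\cdot|u))$. Define a linear function $Z\in\mathbb R^m$ of the type by
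$$Z_{s,i}=\frac1{\sqrt{n\pi(s)}}\sum_at(sa)\varphi_i(a|s),\qquad s\in A^K.$$
Each coordinate is a sum of martingale differences, so Lemma 1 gives $E\|Z\|^2\le2m$.

Let $\mathcal G$ be the event of Lemma 1 with $b=0.02$. On $\mathcal G$ we have $\|Z\|\le n^{0.02+o(1)}$. We show that $Z(X)$ is spread out, whereas $Y$ locates it accurately.

*Step 1: The entropy of $Z$.* Let $T=T_K(X)$, and let $U$ be independent of $(X,Y)$ and uniform on the unit cube indexed by $A^{K+1}$. Put $\bar Z=Z(T+U)$. We claim that
$$\mathsf h(\bar Z)\ge-Cm.\tag{6}$$

Let $\Gamma=\frac{|A|-1}2\sum_s\log(n\pi(s))$. By the upper bound following (2), the probability of a type is at most a product of multinomial probabilities. On $\mathcal G$ this product is at most $e^{-\Gamma+Cm}$. Hence $H(T)\ge\Gamma-Cm$.

Define $f_s(t)=t(s\cdot)-t(s)$ for $s\ne0^K$, and let $f_{0^K}(t)$ be the sum of all entries of $t$. We bound the determinant of the linear map $\Psi=(Z,f)$. First change variables from $t$ to $\big(Z,(t(s\cdot))_s\big)$. This change has Jacobian $e^{-\Gamma+O(m)}$, and its inverse is
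$$t(sa)=\theta(a|s)\Big[t(s\cdot)+\sqrt{n\pi(s)}\sum_iZ_{s,i}\varphi_i(a|s)\Big].$$

At fixed $Z$, the matrix of $f$ is $I-\Theta$ with one column replaced by ones, where $\Theta$ is the transition matrix on $A^K$. Expand along that column. By the matrix-tree theorem, the determinant is the total $\theta$-weight of all rooted spanning trees, which is at least $(\min\theta)^{|A|^K}$. Thus $|\det\Psi|\ge e^{-\Gamma-Cm}$, and
$$\mathsf h(\bar Z)+\mathsf h(f(T+U))\ge H(T)+\log|\det\Psi|\ge-Cm .$$
One coordinate of $f(T+U)$ lies in an interval of length $|A|^{K+1}$, and the others lie in intervals of bounded length. So $\mathsf h(f(T+U))\le Cm$, and (6) follows.

*Step 2: The coordinates of order $k$.* Fix $u\in A^k$ and $i$. Obtain $P'$ from $P$ by multiplying $\theta(a|u)$ by $1+\varphi_i(a|u)/n$. For every sequence $x$,
$$\ell(x):=\log\frac{P'(x)}{P(x)}=\frac1n\sum_at(ua)\varphi_i(a|u)+O(1/n)=O(1).$$

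Let a fair bit $\beta$ select $P'$ (if $\beta=1$) or $P$ as the input law. Its posterior mean given $(X,Y)$ is $g(X)$, where $g=e^\ell/(1+e^\ell)$. Local accuracy gives, under this mixture,
$$E(g(X)-g(Y))^2=E(\beta-g(Y))^2-E(\beta-g(X))^2\le n^{-2}.$$
Since $\ell$ is bounded, $E(\ell(X)-\ell(Y))^2\le Cn^{-2}$ under $P$.

Let $\Pi$ be the orthogonal projection onto the $m_k$ orthonormal coordinates
$$\sum_{s\text{ ending in }u}\sqrt{\frac{\pi(s)}{\pi(u)}}\,Z_{s,i}=\frac1{\sqrt{n\pi(u)}}\sum_at(ua)\varphi_i(a|u).$$
We have shown that $E\|\Pi Z(X)-\Pi Z(Y)\|^2\le C/n$. Also $\|\Pi Z(U)\|^2\le Cm^2/n$. The Gaussian maximum-entropy bound yields
$$\mathsf h(\Pi\bar Z\,|\,Y)\le-\frac{m_k}2\log n+Cm.\tag{7}$$

*Step 3: Concentration of the norm.* Put $\chi=\big|\|Z(X)\|^2-m\big|/\sqrt m$. We claim that there are a constant $0<c_1\le1$ and an event $\mathcal E\subset\mathcal G$ with
$$\Pr(\mathcal E)\ge1-1/n,\qquad E\big[1_{\mathcal E}\,e^{2c_1\chi}\big]\le C.\tag{8}$$

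Generate $X$ from independent i.i.d. lists, one with law $\theta(\cdot|s)$ for each $s\in A^K$, reading the next entry at each visit to $s$. Define $Z^\circ$ like $Z$, but from the first $\lfloor n\pi(s)\rfloor$ entries of each list.

On $\mathcal G$, the number of entries actually read differs from $\lfloor n\pi(s)\rfloor$ by at most $n^{0.53}$. By Hoeffding's inequality and a union bound, all sums of $\varphi_i$ over such windows are at most $n^{0.3}$ in absolute value, except with probability $o(1/n)$. Let $\mathcal E$ be the intersection of this event with $\mathcal G$. On $\mathcal E$ we have $\|Z-Z^\circ\|\le n^{-0.2+o(1)}$, so the squared norms differ by at most one.

Now $\|Z^\circ\|^2$ has mean $m-o(1)$. It is a sum of $|A|^K$ independent variables whose subexponential norms are bounded, again by Hoeffding's inequality. The moment generating function bound for such sums [14, Ch. 2] gives (8).

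*Step 4: The output preserves the direction of $Z$.* Define
$$\tilde Z(x)=(Z(x),\sqrt m),\qquad \mathbf a(x)=\frac{\tilde Z(x)}{\|\tilde Z(x)\|},\qquad \alpha=\|\mathbf a(X)-\mathbf a(Y)\|.$$
We show that, under $P$,
$$E\min\{1,m^{1/8}\alpha\}\le C\sqrt\delta.\tag{9}$$

For $h\in\mathbb R^m$ with $\|h\|\le n^{0.03}$, let $P_h\in\mathcal P_K$ have transition probabilities
$$\theta(a|s)\Big(1+\frac{\sum_ih_{s,i}\varphi_i(a|s)}{\sqrt{n\pi(s)}}\Big).$$
On $\mathcal G$, Taylor expansion gives
$$\log\frac{P_h(x)}{P(x)}=\langle h,Z(x)\rangle-\frac{\|h\|^2}2+O(\varepsilon).\tag{10}$$
Indeed, replacing $t(sa)$ by $n\pi(sa)$ in the quadratic term costs at most $n^{-0.42+o(1)}$, and the cubic remainder is at most $n^{-0.41+o(1)}$.

Let $h\sim N(0,\rho I_m)$ with $\rho=c_1/\sqrt m$, and put $\rho'=\rho/(1+\rho)$. Append an independent $N(\rho'\sqrt m,\rho')$ coordinate to obtain $\tilde h$. Define the test
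$$\psi(\tilde h,y)=1\big\{\langle\tilde h,\mathbf a(y)\rangle>\rho'\sqrt{2m}\big\}.$$
By C3, whenever $\|h\|\le n^{0.03}$,
$$\sum_{x,y}P_h(x)W(y|x)\big[\psi(\tilde h,x)-\psi(\tilde h,y)\big]\le\delta.\tag{11}$$
Integrate (11) against the prior over this range. We make three changes to the integral, each at cost $O(\varepsilon)$.

First, restrict $x$ to $\mathcal G$. The prior mass of $\{\|h\|>n^{0.01}\}$ is $o(1/n)$. For smaller $h$,
$$E_P(P_h/P)^2\le\exp\big(\|h\|^2/\min_s\pi(s)\big)\le\exp(n^{0.02+o(1)}).$$
Since $P(\mathcal G^c)\le\exp(-n^{0.04-o(1)})$, Cauchy–Schwarz gives $P_h(\mathcal G^c)=o(1/n)$.

Second, drop the remainder in (10). The joint measure of $(x,\tilde h)$ becomes $P(x)e^{\lambda(x)}$ times the law $N(\rho'\tilde Z(x),\rho'I_{m+1})$, where
$$\lambda=\tfrac12\rho'\|Z\|^2-\tfrac m2\log(1+\rho).$$

Third, remove the restriction on $h$. For $x\in\mathcal G$, the last Gaussian law gives mass $o(1/n)$ to $\{\|h\|>n^{0.03}\}$, so the added mass is an $o(1/n)$ fraction of the total.

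The integral over $\tilde h$ can now be evaluated. With $\Phi$ the standard normal distribution function, and using $\varepsilon=o(\delta)$, we obtain
$$E\Big[1_{\mathcal G}\,e^{\lambda}\big(\Phi(v)-\Phi(v-\kappa)\big)\Big]\le2\delta,\tag{12}$$
where
$$v=\sqrt{\rho'}\big(\|\tilde Z(X)\|-\sqrt{2m}\big),\qquad \kappa=\tfrac12\sqrt{\rho'}\,\|\tilde Z(X)\|\,\alpha^2\ge c\,m^{1/4}\alpha^2 .$$

We have $\Phi(v)-\Phi(v-\kappa)\ge c\,e^{-v^2}\min\{1,\kappa\}$. Moreover, $v^2\le c_1\chi$ and $\lambda\ge-\frac12-\frac12c_1\chi$. Hence (12) implies
$$E\big[1_{\mathcal G}\,e^{-2c_1\chi}\min\{1,m^{1/4}\alpha^2\}\big]\le C\delta .$$
Cauchy–Schwarz and (8) give (9).

*Step 5: The remaining $d$ coordinates.* Let $\sigma=\sqrt\delta\,m^{-1/8}$. Let $M$ be the least nonnegative integer with $\alpha\le\sigma e^M$, and let $N=\lceil\|\tilde Z(X)\|/\sqrt m\rceil$. Then $EN\le C$. Since $\alpha\le2$,
$$M\le1+\frac{\min\{1,m^{1/8}\alpha\}}{\sqrt\delta}+1\{m^{1/8}\alpha>1\}\log(2m^{1/8}).$$
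By (9), $EM\le C(1+K\sqrt\delta)$. The joint entropy $H(M,N)$ obeys a bound of the same form.

For a unit vector $(\mathbf a',a_0)\in\mathbb R^m\times\mathbb R$, consider the map
$$(\mathbf a',a_0)\mapsto\frac{\sqrt m\,\mathbf a'}{\max\{a_0,1/N\}}.$$
It sends $\mathbf a(X)$ to $Z(X)$, and its Lipschitz constant is at most $2\sqrt mN^2$. Also $\|Z(U)\|\le n^{-1/2+o(1)}\le\sigma$. Given $(Y,M,N)$, the vector $\bar Z$ therefore lies in a known ball of radius $3\sqrt mN^2\sigma e^M$.

Since $d\ge m/2$, a $d$-dimensional ball of radius $x\sqrt m$ has volume at most $(Cx)^d$. Consequently,
$$\mathsf h\big((I-\Pi)\bar Z\,|\,Y\big)\le H(M,N)+d\,E\log(CN^2\sigma e^M)\le d\log\sigma+Cd(1+K\sqrt\delta).\tag{13}$$

Finally,
$$I(X;Y)\ge I(\bar Z;Y)\ge\mathsf h(\bar Z)-\mathsf h(\Pi\bar Z\,|\,Y)-\mathsf h\big((I-\Pi)\bar Z\,|\,Y\big).$$
Insert (6), (7), and (13). The theorem follows, because $-d\log\sigma=\frac d2\log(m^{1/4}/\delta)$ and $d\le m\le2d$. ∎
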